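\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of the Quantum Query Bound\\
for Conditional Value-at-Risk Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing Conditional Value-at-Risk (CVaR) by a first-order method requires
the mean of a $d$-dimensional return vector over a tail whose threshold is
unknown. Skarlatos and Konofaos state that this subgradient can be estimated to
Euclidean error $\epsilon$, with failure probability $\eta$, from
$O((d/\epsilon)\log(1/\eta))$ quantum queries. We give a short proof from first
principles that includes the search for the threshold and loses no logarithmic
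factor. Its quantum part consists of one identity for a $2\times2$ matrix and
one Fourier measurement, and it uses no quantum estimation theorem as a black
box. The bound holds when each return is bounded. When the return vector has
bounded Euclidean norm, the same proof replaces $d$ by $\sqrt d$.
\end{abstract}

\section{Introduction}

The \emph{Conditional Value-at-Risk} (CVaR) of a portfolio is its average loss
over the worst $1-\alpha$ fraction of outcomes. It is convex in the portfolio
weights, and averaging the loss gradient over those outcomes gives a
subgradient~\cite{RU}. Estimating that subgradient involves two tasks: locating
the Value-at-Risk (VaR) threshold where the tail begins, and estimating a vector
mean.

Amplitude estimation~\cite{BHMT} speeds up scalar means quadratically, and
Woerner and Egger~\cite{WE} applied it to VaR and CVaR. The main result of
Skarlatos and Konofaos~\cite[Proposition~2]{SK} is that the entire subgradient
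costs $O((d/\epsilon)\log(1/\eta))$ queries, against $O(d/\epsilon^2)$ Monte
Carlo samples. Their argument does not reach this count. It spends
$O(\sqrt d/\epsilon)$ queries on each of $d$ coordinates, which sums to
$O(d^{3/2}/\epsilon)$. The total also omits the logarithmic cost of bisecting
for the threshold.

The known tools for repairing the argument are substantial. Cornelissen, Hamoudi
and Jerbi~\cite{CHJ} estimate vector means using truncation, concentration
inequalities and quantum singular value transformation, with a polylogarithmic
overhead. Miyamoto~\cite{Miy} applied their estimator to CVaR contributions at a
given threshold. Tang~\cite{Tang} reduced the overhead to $\log(d/\eta)$ through
a spectral analysis of the Grover-type operator of Kothari and
O'Donnell~\cite{KO}. Tang's theorem gives the desired count when the threshold is
known and the Euclidean norm is bounded, but it leaves a factor $\log d$ when
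only the coordinates are bounded. The threshold searches of~\cite{NW,WE,JT} each
carry a further logarithm.

Here we prove the stated bound directly. An explicit two-level gate turns a mean
into a phase, with an error controlled by the variance, so no truncation,
polynomial approximation or perturbation theory is needed. A Fourier measurement
then reads all $d$ coordinates together. The case $d=1$ of this estimator also
finds the threshold. Finally, the true tail has the known mass $1-\alpha$, so we
never divide by an estimated quantity.

Several ideas come from earlier work. Analyzing a circuit with a small
\emph{catalyst} vector, and then omitting that vector, is the method of Belovs
and Yolcu~\cite{BY} and Belovs, Jeffery and Yolcu~\cite{BJY}. Existing mean
estimators were carried into that framework in~\cite{CAG}. The closest precedent
for Lemma~\ref{lem:phase} is the chain of Cayley steps sharing one query that
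Chen, Gao, Wang and Zhou~\cite{CGWZ} use for block-encoded Hamiltonians. Vectors
of the form $(1+iY)\psi$ appear in~\cite{KO}. The Fourier readout is
Jordan's~\cite{Jor}, applied to means as in~\cite{CHJ}, with the window
of~\cite{BDM}. Random pivots for quantum selection go back to Nayak and
Wu~\cite{NW}. What we add is the gate~\eqref{eq:gate}, whose catalyst depends on
the variance instead of the range, and the analysis of the threshold search by
records.

\section{Main Propositions}

Let $r\sim\mathcal D$ be the return vector in $\mathbb R^d$, let
$L(w)=-w^\top r$ be the loss, and put $\beta=1-\alpha\in(0,1)$. We assume a known
bound $\|r\|_2\le G$. The target is the Rockafellar--Uryasev subgradient $g(w)$.
When the loss has a density, as assumed in~\cite{SK}, it is
\[
g(w)=\E[-r\mid L(w)\ge\VaR_\alpha(w)].
\]
Formula~\eqref{eq:g} extends this to losses with atoms. Background is collected
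in Appendix~\ref{app:prelim}. Proposition~\ref{prop:main} is the main result, and
we include its two companions from~\cite{SK} in their original order. All three
are proved in Appendix~\ref{app:proofs}.

\begin{proposition}[Effect of an inexact threshold]\label{prop:bias}
Suppose $L(w)$ has a density bounded by $M$. If
$|\tilde z-\VaR_\alpha(w)|\le\delta$ and $\Pr[L(w)\ge\tilde z]>0$, then
\[
\big\|\E[-r\mid L(w)\ge\tilde z]-g(w)\big\|_2\le 2GM\delta/\beta .
\]
\end{proposition}

\begin{proposition}[Query bound for the subgradient]\label{prop:main}
Given $w$, $\epsilon>0$ and $0<\eta\le1/2$, a quantum algorithm that is not told
$\VaR_\alpha(w)$ outputs $\hat g$ with $\|\hat g-g(w)\|_2\le\epsilon$ with
probability at least $1-\eta$. In the worst case it makes
\[
O\!\left(\frac{G\sqrt d}{\beta\epsilon}\log\frac1\eta\right)
\]
queries, with an absolute implied constant.
\end{proposition}

Both coordinate bounds and a Euclidean bound occur in~\cite{SK}, where they and
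$\beta$ are treated as constants. Under the weaker hypothesis $|r_j|\le b$, take
$G=b\sqrt d$ to obtain $O((d/\epsilon)\log(1/\eta))$. Under the Euclidean
hypothesis the count is smaller by a factor $\sqrt d$. The estimator uses the
state preparation of~\cite{SK}, with the circuit below in place of
coordinatewise amplitude estimation.

\begin{proposition}[Projected subgradient descent]\label{prop:sgd}
Let $\mathcal W$ be compact and convex with diameter $\Delta$, and let $w^\star$
minimize $\CVaR_\alpha$ on $\mathcal W$. Treat $G,\Delta,\beta$ as constants, and
let $0<\epsilon\le G$. Run projected subgradient descent with steps
$\gamma_t=\Theta(1/\sqrt t)$, using Proposition~\ref{prop:main} with
$\eta=\epsilon/(2G)$. Then
\[
\min_{t\le T}\E\big[\CVaR_\alpha(w_t)-\CVaR_\alpha(w^\star)\big]
=O\big(1/\sqrt T+\epsilon\big).
\]
In particular, $\widetilde O(\sqrt d/\epsilon^3)$ queries suffice for expected
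suboptimality $\epsilon$, within the $\widetilde O(d/\epsilon^3)$ stated
in~\cite{SK}.
\end{proposition}

\section{The Quantum Subgradient Oracle}

\subsection{State Preparation and Queries}

The distribution is accessed through a unitary with
\[
U_{\mathcal D}|0\rangle=\psi=\sum_r\sqrt{p_r}\,|r\rangle .
\]
A \emph{query} is one use of $U_{\mathcal D}$ or its inverse. Measuring $\psi$
gives a sample of $r$. The reflection
$R=2|\psi\rangle\langle\psi|-I
=U_{\mathcal D}(2|0\rangle\langle0|-I)U_{\mathcal D}^{-1}$
costs two queries, with or without a control. Functions of $r$ act on the
scenario register by multiplication. For a continuous model, take that register
to be an $L^2$ space and $\psi$ the square root of the density. The proofs are
unchanged.

\subsection{Turning a Mean into a Phase}

Attach an index register of dimension $N+J$. A vector is then a list of $N+J$
vectors of the scenario space, which we call $N$ \emph{signal slots} and $J$
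\emph{catalyst slots}. This is a direct sum, so one query prepares
\[
\Psi=N^{-1/2}(\psi,\dots,\psi;\,0,\dots,0).
\]

\begin{lemma}\label{lem:phase}
Let $Y$ be a known bounded real function of $r$, with unknown mean $m$ and
variance $\sigma^2$. Let $K,N$ be positive integers, and let $J$ be large enough
in terms of $K$, $N$ and a bound on $|Y|$. There is a circuit $Q_Y$ with $2N$
queries, in which only the query-free gates depend on $Y$, such that
\[
\|Q_Y\Psi-e^{iKm}\Psi\|^2\le 3K(1+\sigma^2)/N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: One gate.} Put $h=K/(2J)$, and for real $y$ define
\begin{equation}\label{eq:gate}
B_y=\frac{A+ihyI}{1+h-ihy},\qquad
A=\begin{pmatrix}1-h&2\sqrt h\\2\sqrt h&h-1\end{pmatrix}.
\end{equation}
This is unitary because $A$ is real symmetric and $A^2=(1+h)^2I$. Multiplying out
gives
\[
B_y\begin{pmatrix}1-ihm\\ \sqrt h\,(1-i(y-m))\end{pmatrix}
=\begin{pmatrix}1+ihm\\ \sqrt h\,(1+i(y-m))\end{pmatrix}.
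\]
Let $B$ be the query-free gate that acts on a pair of slots as $B_{Y(r)}$ in
scenario $r$. Set
\[
\lambda=\frac{1+ihm}{1-ihm},\qquad
v=\frac{\sqrt h}{1-ihm}\,\big(1+i(Y-m)\big)\psi .
\]
The vector $(Y-m)\psi$ has norm $\sigma$ and is orthogonal to $\psi$, so $R$
reverses its sign. Hence
\begin{equation}\label{eq:step}
B(\psi,Rv)=(\lambda\psi,v),\qquad \|v\|^2\le h(1+\sigma^2).
\end{equation}

\emph{Step 2: The circuit.} The circuit $Q_Y$ has one round for each signal slot.
A round applies $R$ to all the catalyst slots, which is a single controlled
reflection. It then applies $B$ to its signal slot paired with catalyst slots
$1,\dots,J$ in turn.

For the analysis only, add to $\Psi$ the vector
\[
V=N^{-1/2}(0,\dots,0;\,v,\lambda v,\dots,\lambda^{J-1}v).
\]
Up to the factor $N^{-1/2}$, the $j$th gate of a round sends
$(\lambda^{j-1}\psi,\lambda^{j-1}Rv)$ to $(\lambda^j\psi,\lambda^{j-1}v)$,
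by~\eqref{eq:step}. Each round therefore multiplies its signal slot by
$\lambda^J$ and restores $V$. So $Q_Y(\Psi+V)=\lambda^J\Psi+V$, and
\[
\|Q_Y\Psi-\lambda^J\Psi\|^2=\|V-Q_YV\|^2\le4\|V\|^2\le 2K(1+\sigma^2)/N .
\]
Neither this bound nor the query count depends on $J$. As $J\to\infty$, the phase
$\lambda^J=e^{2iJ\arctan(Km/(2J))}$ tends to $e^{iKm}$, uniformly for bounded
$m$. The lemma follows.
\end{proof}

\subsection{Fourier Readout and Accuracy}

\begin{lemma}\label{lem:mean}
Let $X$ be a known function of $r$ with values in the unit ball of
$\mathbb R^d$, and let $\mu=\E X$. For any positive integers $K,N$, an algorithm
with $2N+1$ queries outputs $\hat\mu$ such that, for every $x>0$,
\[
\Pr\big[\|\hat\mu-\mu\|_2\ge x\big]\le\frac{100\,d}{K^2x^2}+\frac{12K}{N}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Encoding.} On $\{-K,\dots,K-1\}$ define the unit vectors
\[
\phi(\ell)=K^{-1/2}\cos\frac{\pi\ell}{2K},\qquad
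\phi_a(\ell)=e^{i\ell a}\phi(\ell).
\]
Prepare $\phi^{\otimes d}\otimes\Psi$. Controlled on the value $k$ of the first
$d$ registers, run $Q_Y$ with $Y=k^\top X/K$. All branches share the same
queries. Under the weights $\prod_j\phi(k_j)^2$, the $k_j$ are independent and
bounded by $K$, and they have mean zero because $\phi$ is even and $\phi(-K)=0$.
Thus the average over $k$ of $\sigma^2\le\E Y^2$ is at most
$\E\|X\|_2^2\le1$. The branches are orthogonal, so by Lemma~\ref{lem:phase} the
result is within squared distance $6K/N$ of the ideal state
\[
\phi_{\mu_1}\otimes\dots\otimes\phi_{\mu_d}\otimes\Psi .
\]

\emph{Step 2: Measurement.} Measure register $j$ in the Fourier basis, which
diagonalizes the cyclic shift $(Sf)(\ell)=f(\ell+1)$. Write the observed
eigenvalue as $e^{i\hat\mu_j}$ with $|\hat\mu_j|\le\pi$. Since $\phi(\pm K)=0$,
wrapping around adds no extra term, and in the ideal state
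\[
\E|e^{i\hat\mu_j}-e^{i\mu_j}|^2=\|(S-e^{i\mu_j})\phi_{\mu_j}\|^2
=\sum_{\ell=-K}^{K-1}|\phi(\ell+1)-\phi(\ell)|^2\le\frac{\pi^2}{2K^2}.
\]
As $|a|\le3|e^{ia}-1|$ for $|a|\le\pi+1$, the ideal state gives
$\E\|\hat\mu-\mu\|_2^2\le50d/K^2$. By the triangle inequality, the actual
probability of an event is at most twice its ideal probability plus twice the
squared distance between the states. Markov's inequality completes the proof.
\end{proof}

\subsection{Locating the VaR Threshold}

Fix $w$ and write $L=L(w)$. A \emph{tail weight} is a function
\[
q=\one\{L>z\}+\theta\,\one\{L=z\},\qquad z\in\mathbb R,\quad\theta\in[0,1],
\]
and its \emph{mass} is $\E q$. The parameter $\theta$ only serves to split ties.
Any two tail weights are ordered pointwise, and their parameters reveal the order
without a query. Let $q_*$ be a tail weight with $z=\VaR_\alpha(w)$ and mass
$\beta$. Then (see Appendix~\ref{app:prelim})
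\begin{equation}\label{eq:g}
g(w)=-\E[rq_*]/\beta .
\end{equation}
Because $q-q_*$ does not change sign, every tail weight satisfies
\begin{equation}\label{eq:mass}
\|\E[rq]-\E[rq_*]\|_2\le G\,\E|q-q_*|=G\,|\E q-\beta| .
\end{equation}
It is therefore enough to get the mass approximately right.

\begin{lemma}\label{lem:tail}
For $0<\tau\le1$, an algorithm with $O(1/\tau)$ queries outputs a tail weight $q$
such that $|\E q-\beta|\le\tau$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
\emph{Step 1: The search.} Put $n=\lceil4/\tau\rceil$, and start with $q^-=0$ and
$q^+=1$. For $s=1,\dots,n$, form a tail weight $q_s$ from a fresh sample $z$ of
$L$ and a uniform $\theta$. Call its mass $u_s$. If $q^-\le q_s\le q^+$,
\emph{test} it by estimating $u_s$ with the one-dimensional case of
Lemma~\ref{lem:mean}, using
\[
K_s=\lceil10^4n^{1/3}s^{2/3}\rceil,\qquad N_s=\lceil K_s^2/s\rceil .
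\]
A tested weight replaces $q^-$ if the estimate is at most $\beta$, and replaces
$q^+$ otherwise. At the end, output $q^-$.

\emph{Step 2: Few weights are tested.} The $u_s$ are independent and uniform on
$[0,1]$. This is the probability integral transform, which holds for every law
when ties are randomized~\cite{Rus}. (In the discrete case, each $z$ spreads its
probability evenly over an interval of that length, and these intervals tile
$[0,1]$.)

Call $s$ a \emph{record} if no earlier mass lies between $u_s$ and $\beta$. At
most two of $u_1,\dots,u_s$ are adjacent to $\beta$, so by symmetry $s$ is a
record with probability at most $2/s$. Say that a test \emph{errs} if its estimate
is on the wrong side of $\beta$. Up to and including the first error, the steps
tested are exactly the records.

\emph{Step 3: Correctness.} Apply Lemma~\ref{lem:mean} with $x=|u_s-\beta|$,
conditionally on everything before the test. The first error occurs at step $s$
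with probability at most
\[
\int_{\mathbb R}\min\Big\{1,\frac{100}{K_s^2x^2}\Big\}\,dx
+\frac2s\cdot\frac{12K_s}{N_s}\le\frac{40}{K_s}+\frac{24}{K_s}.
\]
Since $\sum_{s\le n}s^{-2/3}\le3n^{1/3}$, these bounds sum to less than $0.02$.
If no test errs, the output mass is the largest of $0,u_1,\dots,u_n$ below
$\beta$. That number is smaller than $\beta-\tau$ with probability at most
$(1-\tau)^n\le e^{-4}<0.02$.

\emph{Step 4: Cost.} An error-free run makes
$Z=n+\sum_{s\text{ a record}}(2N_s+1)$ queries, and
\[
\E Z\le n+\sum_{s\le n}\frac2s(2N_s+1)
=O\Big(n+n^{2/3}\sum_{s\le n}s^{-2/3}\Big)=O(n).
\]
Stop and output $0$ if the count would exceed $50$ times this bound. By Markov's
inequality, this adds at most $0.02$ to the failure probability.
\end{proof}

\subsection{The Complete Oracle}\label{sec:oracle}

For $\epsilon<G$, put $\tau=\beta\epsilon/(6G)$. One run of the oracle has three
stages.
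\begin{enumerate}
\item \textbf{Threshold.} Obtain $q$ from Lemma~\ref{lem:tail}.
\item \textbf{Tail mean.} Obtain $\hat\mu$ from Lemma~\ref{lem:mean} with
$X=-rq/G$, $K=\lceil50\sqrt d/\tau\rceil$ and $N=200K$.
\item \textbf{Rescaling.} Return $G\hat\mu/\beta$.
\end{enumerate}

\section{Future Work}

We have not optimized the dependence on the tail mass. For the scalar CVaR value
it is $\beta^{-1/2}$ up to logarithms~\cite{JT}, and an equally short argument
for that rate in the vector case would be useful. It would also be useful to
reduce the number of query-free gates, which is polynomial but exceeds the number
of queries (Appendix~\ref{app:resources}).

\begin{thebibliography}{99}
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for
general loss distributions. \emph{J. Banking \& Finance} 26:1443--1471, 2002.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude
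amplification and estimation. \emph{Contemp. Math.} 305:53--74, 2002.
\bibitem{WE} S.~Woerner and D.~J. Egger. Quantum risk analysis. \emph{npj Quantum
Information} 5:15, 2019.
\bibitem{SK} V.~Skarlatos and N.~Konofaos. Quantum subgradient estimation for
Conditional Value-at-Risk optimization. arXiv:2510.04736, 2025.
\bibitem{CHJ} A.~Cornelissen, Y.~Hamoudi and S.~Jerbi. Near-optimal quantum
algorithms for multivariate mean estimation. \emph{STOC}, 2022. arXiv:2111.09787.
\bibitem{Miy} K.~Miyamoto. Quantum algorithm for calculating risk contributions
in a credit portfolio. arXiv:2201.11394, 2022.
\bibitem{Tang} L.~Tang. More-efficient quantum multivariate mean value estimator
from generalized Grover operator. arXiv:2504.06940, 2025.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the
source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
arXiv:2208.07544.
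\bibitem{NW} A.~Nayak and F.~Wu. The quantum query complexity of approximating
the median and related statistics. \emph{STOC}, 1999. arXiv:quant-ph/9804066.
\bibitem{JT} V.~Jannapureddy and H.-H. Tseng. Quantum algorithms for
risk-sensitive bandits: matching upper and lower bounds for quantum CVaR
estimation. arXiv:2612.30689, 2026.
\bibitem{BY} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum
adversary. arXiv:2301.02003, 2023.
\bibitem{BJY} A.~Belovs, S.~Jeffery and D.~Yolcu. Taming quantum time complexity.
\emph{Quantum} 8:1444, 2024.
\bibitem{CAG} A.~Cornelissen, S.~Apers and S.~Gribling. Improved quantum volume
estimation with transducers and amortized quantum walks. arXiv:2609.40217, 2026.
\bibitem{CGWZ} B.~Chen, M.~Gao, X.~Wang and S.~Zhou. Time-dependent Hamiltonian
simulation with optimal query complexity. arXiv:2608.06094, 2026.
\bibitem{Jor} S.~P. Jordan. Fast quantum algorithm for numerical gradient
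estimation. \emph{Phys. Rev. Lett.} 95:050501, 2005.
\bibitem{BDM} V.~Bu\v{z}ek, R.~Derka and S.~Massar. Optimal quantum clocks.
\emph{Phys. Rev. Lett.} 82:2207, 1999.
\bibitem{Rus} L.~R\"uschendorf. On the distributional transform, Sklar's theorem,
and the empirical copula process. \emph{J. Statist. Plann. Inference}
139:3921--3927, 2009.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{VaR and CVaR.} Following~\cite{RU},
\[
\VaR_\alpha(w)=\inf\{z:\Pr[L(w)\le z]\ge\alpha\},\qquad
\CVaR_\alpha(w)=\min_z\big\{z+\beta^{-1}\E(L(w)-z)_+\big\}.
\]
At $z=\VaR_\alpha(w)$ we have $\Pr[L(w)>z]\le\beta\le\Pr[L(w)\ge z]$, so the tail
weight $q_*$ exists.

\paragraph{The subgradient.} We recall why~\eqref{eq:g} is a subgradient. For all
$w'$ and $z$,
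\[
g(w)^\top w'=z+\beta^{-1}\E[q_*(L(w')-z)]\le z+\beta^{-1}\E(L(w')-z)_+ ,
\]
with equality when $w'=w$ and $z=\VaR_\alpha(w)$. Thus the linear function
$w'\mapsto g(w)^\top w'$ lies below $\CVaR_\alpha$ and touches it at $w$. Also
$\|g(w)\|_2\le G$. If the loss has no atom at the threshold, $q_*$ is almost
surely the indicator of the tail, and~\eqref{eq:g} is the conditional expectation
used in~\cite{SK}.

\section{Proofs of the Main Propositions}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bias} (Effect of an inexact threshold)}

Let $q=\one\{L\ge\tilde z\}$, $p=\E q$ and $\tilde g=-\E[rq]/p$. Then
$|p-\beta|\le M\delta$, $\|\tilde g\|_2\le G$, and
\[
\beta(\tilde g-g(w))=(\beta-p)\tilde g-\E[r(q-q_*)].
\]
Each term on the right has norm at most $GM\delta$, the second
by~\eqref{eq:mass}. \qed

\subsection{Proof of Proposition~\ref{prop:main} (Query bound for the subgradient)}

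If $\epsilon\ge G$, output $0$. Otherwise use the oracle of
Section~\ref{sec:oracle}.

\paragraph{Step 1: One run.} A run makes $O(\sqrt d/\tau)$ queries. By
Lemma~\ref{lem:tail}, $|\E q-\beta|\le\tau$ except with probability $0.1$. By
Lemma~\ref{lem:mean}, $\|\hat\mu-\E X\|_2\le\tau$ except with probability
$0.04+0.06$. So with probability at least $0.8$, inequality~\eqref{eq:mass} gives
\[
\|G\hat\mu/\beta-g(w)\|_2\le2G\tau/\beta=\epsilon/3 .
\]

\paragraph{Step 2: Confidence.} We use the majority rule of~\cite{NY}. Make
$O(\log(1/\eta))$ independent runs. Select a result that lies within
$2\epsilon/3$ of more than half of the results, or $0$ if there is none. By
Hoeffding's inequality, with probability at least $1-\eta$ more than half of the
results are within $\epsilon/3$ of $g(w)$. In that case each of these qualifies.
Any qualifying result is within $2\epsilon/3$ of one of them, and hence within
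$\epsilon$ of $g(w)$. Finally, project onto the ball of radius $G$, which cannot
increase the error. The total number of queries is
$O\big(G\sqrt d\,(\beta\epsilon)^{-1}\log(1/\eta)\big)$. \qed

\subsection{Proof of Proposition~\ref{prop:sgd} (Projected subgradient descent)}

\paragraph{Step 1: Convergence.} This is the standard argument~\cite{NY}. Given
$w_t$, the estimate has norm at most $G$ and expected error at most
$\epsilon+2G\eta=2\epsilon$. Write
$e_t=\E[\CVaR_\alpha(w_t)-\CVaR_\alpha(w^\star)]$. Projection is nonexpansive, so
the subgradient inequality gives
\[
\E\|w_{t+1}-w^\star\|_2^2\le\E\|w_t-w^\star\|_2^2
-2\gamma_t(e_t-2\Delta\epsilon)+\gamma_t^2G^2 .
\]
Sum over $T/2\le t\le T$, where $\sum\gamma_t=\Theta(\sqrt T)$ and
$\sum\gamma_t^2=O(1)$. This yields
$\min_te_t\le2\Delta\epsilon+O(1/\sqrt T)$.

\paragraph{Step 2: Query count.} After rescaling $\epsilon$ by a constant,
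$O(1/\epsilon^2)$ iterations suffice. Each costs
$\widetilde O(\sqrt d/\epsilon)$ queries. \qed

\section{Resource Analysis}\label{app:resources}

All $J$ gates in a round of $Q_Y$ use the same value $Y(r)$, which can be
computed once and uncomputed once. The number of loss evaluations and threshold
comparisons is therefore proportional to the number of queries. The circuit also
contains $NJ$ explicit gates $B$. Since $|a-\arctan a|\le|a|^3/3$,
\[
|\lambda^J-e^{iKm}|\le|Km|^3/(12J^2).
\]
Lemma~\ref{lem:phase} holds once the right side is at most
$\tfrac14\sqrt{K/N}$. In Lemma~\ref{lem:mean} we have $|m|\le\sqrt d$, so
$J=\lceil(K\sqrt d)^{3/2}(N/K)^{1/4}\rceil$ suffices. Each run thus uses a number
of gates $B$ that is polynomial in $d$ and $G/(\beta\epsilon)$.

\end{document}
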